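\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof of the Convergence Rate of the Stochastic Conjugate Subgradient Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic conjugate subgradient (SCS) algorithm of Zhang and Sen is a sampling method for two-stage stochastic programming. Their main theorem bounds its expected number of iterations by $O(1/\varepsilon^2)$, through a supermartingale and a renewal-reward process. This paper proves the bound with (i) one union bound over sample sizes and (ii) two telescoping sums. The proof allows reused samples and failed line searches, and it removes the factor $p/(2p-1)$ from the bound. The printed algorithm needs two repairs, and examples show that it can run forever without either one. We also show that the accompanying optimality theorem is false, and we prove a weaker replacement.
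\end{abstract}

\section{Introduction}

We consider the equality-constrained two-stage stochastic program
\begin{equation}\label{SP}
\min_{x\in X} f(x)=c(x)+\mathbb{E}[h(x,\omega)],\qquad X=\{x\in\mathbb{R}^{n_1}:Ax=b\},
\end{equation}
where the first-stage cost $c$ and the recourse function $h(\cdot,\omega)$ are convex. The SCS algorithm of Zhang and Sen~\cite{ZS} applies Wolfe's conjugate subgradient directions $\tilde d_k$ to growing sample averages of $f$. It stops at time $T_\varepsilon=\inf\{k\ge0:\|\tilde d_k\|<\varepsilon\}$. Their convergence rate theorem~\cite[Theorem 4]{ZS} states that $T_\varepsilon$ is a stopping time and that
\begin{equation}\label{target}
\mathbb{E}[T_\varepsilon]\le\frac{p}{2p-1}\Big(\frac{2\zeta F_{max}}{\Theta\varepsilon^2}+2\Big).
\end{equation}

We prove \eqref{target} without the factor $p/(2p-1)$, and hence for every $p\in(1/2,1]$. The idea is that all sample averages of size greater than some random $K$ are accurate, and $K$ has finite mean. After iteration $K$, every iteration lowers $f$ or raises $\|\tilde d_k\|^{-2}$, and both quantities have limited room to move.

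Three points about the scope should be made at the outset. First, \cite{ZS} does not define the constants in \eqref{target}, and refers to \cite{SVM,PH} for the proof. We take the indexing, the step lengths and the condition on $\zeta$ from \cite{SVM}, and we specify $\Theta$ and $F_{max}$ below. Second, no finite bound holds for the pseudocode of \cite{ZS} read literally. We take $\eta_1<1$ in the acceptance test, as in \cite{SVM}, and we use Wolfe's null step when the line search fails. Third, we do not prove the optimality statement \cite[Theorem 5]{ZS}, because it is false.

Section~\ref{lit} reviews earlier arguments and \S\ref{alg} states the algorithm. The proofs are in \S\ref{conv}, and the counterexamples are in \S\ref{ex}.

\section{Connections with the literature}\label{lit}

The argument for \eqref{target} in \cite{SVM} follows Blanchet et al.~\cite{BCMS}. It consists of a sampling theorem, three lemmas on accurate iterations, a four-case supermartingale estimate, and a renewal-reward argument with optional stopping. Its descent lemmas assume that the line search succeeds. Its sampling theorem, like that of \cite{ZS}, uses $\kappa>4L/\delta_{min}$, where $L$ is the Lipschitz constant. Together with the choices $\zeta\ge4n\kappa$ and $\delta_{min}<\varepsilon/\zeta$ made in \cite{SVM}, this forces $\varepsilon>L$, in which case $T_\varepsilon\le1$. Here $\kappa>0$ is arbitrary and $\varepsilon$ may be arbitrarily small.

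Dzahini, Shashaani and Cartis~\cite{DSC} recently replaced the renewal-reward step of \cite{BCMS} by a direct count. To apply their count, one must still bound the conditional probability of a good iteration and the expected sum of a function of the radii. We need neither estimate. This matters for SCS, whose old samples are no longer random once we condition on the past.

The closest arguments are the pathwise analyses of smooth trust-region methods by Ha, Shashaani and Pasupathy~\cite{HSP} and by Shashaani, Cartis and Dzahini~\cite{SCD}. They estimate increments on common samples and argue deterministically after a random index, and we use both ideas. They draw fresh samples at each iteration and obtain almost sure or high-probability bounds. We index accuracy by the sample size instead of the iteration. The random index then does not depend on the iterates, and it enters the iteration count linearly, so we can take expectations.

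The covering argument in Theorem~\ref{sample} is standard for sample average approximation~\cite{Shapiro}. The shortening of the direction at a null step goes back to Wolfe~\cite{Wolfe}, and it also drives recent methods for Lipschitz minimization~\cite{Davis}. Our proof of it is the perceptron-type argument of Li and Long~\cite{LL}, applied to the inverted direction.

\section{Stochastic Conjugate Subgradient Algorithm}\label{alg}

Fix $0<m_2<m_1<1$, $0<\eta_1<1$, $\eta_2>0$, $\gamma>1$, $n\ge1$, $\kappa>0$, $a>0$ and an integer $J\ge0$. Let
\begin{equation}\label{param}
\Theta=\frac{m_2}{2n},\qquad \zeta>\eta_2,\qquad \zeta\ge\frac{4\kappa}{(1-\eta_1)\Theta}.
\end{equation}
For a tolerance $\varepsilon\in(0,1)$, the search radius $\delta_k$ is capped at $\bar\delta=\varepsilon/\zeta$. Algorithm~\ref{SCS} has three components.

\begin{itemize}
\item Function approximation. Put $F(x,\omega)=c(x)+h(x,\omega)$. The function $f_k$ averages $F$ over an i.i.d.\ sample $S_k$, which extends $S_{k-1}$ by at least one observation. The function $\hat f_k$ averages $F$ over a fresh sample of the same size. We require
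\begin{equation}\label{size}
|S_k|\ge a\,\delta_k^{-4}.
\end{equation}
This can be arranged before $\delta_k$ is known, because $\delta_k\ge\delta_{k-1}/\gamma$.

\item Direction finding. Let $P$ be the orthogonal projection onto the null space of $A$, and write $\tilde g=Pg$. Given a subgradient $g_k$, the vector $-\tilde d_k$ is the point of least norm on the segment $[-\tilde d_{k-1},\tilde g_k]$.

\item Step size. The line search tests the inequality
\begin{equation}\label{armijo}
f_{k-1}(\hat x_{k-1}+t\tilde d_k)-f_{k-1}(\hat x_{k-1})\le-m_2t\|\tilde d_k\|^2.
\end{equation}
It has two outcomes. In a \emph{serious step}, it returns a $t_k$ that satisfies \eqref{armijo} and $\delta_{k-1}/n\le t_k\|\tilde d_k\|\le\delta_{k-1}$. In a \emph{null step}, it returns $t_k=0$ after finding a $t>0$ that violates \eqref{armijo} and has $t\|\tilde d_k\|\le\delta_{k-1}$. In that case we take $g_{k+1}\in\partial f_{k-1}(\hat x_{k-1}+t\tilde d_k)$. By convexity, $t\langle g_{k+1},\tilde d_k\rangle$ is at least the left side of \eqref{armijo}, so
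\begin{equation}\label{wolfe}
\langle\tilde g_{k+1},\tilde d_k\rangle\ge-m_1\|\tilde d_k\|^2 .
\end{equation}
\end{itemize}

\begin{algorithm}[ht]
\small
\caption{Stochastic Conjugate Subgradient (SCS) Algorithm}\label{SCS}
Choose $\hat x_0\in X$, $\tilde d_0\in\ker A$ and $\delta_0\in[\gamma^{-J}\bar\delta,\bar\delta]$. Draw $S_0$ and set $k\leftarrow0$\;
\While{$\|\tilde d_k\|\ge\varepsilon$}{
$k\leftarrow k+1$\;
Take any $g_k\in\partial f_{k-1}(\hat x_{k-1})$, unless a null step has supplied $g_k$\;
Compute $\tilde d_k$ and $t_k$ (with $t_k=0$ if $\tilde d_k=0$), and set $x_k=\hat x_{k-1}+t_k\tilde d_k$\;
Draw the samples for $f_k$ and $\hat f_k$\;
\eIf{$f_k(x_k)-f_k(\hat x_{k-1})\le\eta_1\big(\hat f_k(x_k)-\hat f_k(\hat x_{k-1})\big)$ and $\|\tilde d_k\|>\eta_2\delta_{k-1}$}
{accept: $\hat x_k\leftarrow x_k$, \ $\delta_k\leftarrow\min\{\gamma\delta_{k-1},\bar\delta\}$\;}
{reject: $\hat x_k\leftarrow\hat x_{k-1}$, \ $\delta_k\leftarrow\delta_{k-1}/\gamma$\;}
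}
\end{algorithm}

\noindent Remark: (i) The sample size $|S_k|\ge8\log(2/\varepsilon)(M-m)^2/(\kappa^2\delta_k^4)$ of \cite{ZS}, where $m<M$ are bounds on $h$, satisfies \eqref{size} with $a=8(\log2)(M-m)^2/\kappa^2$. (ii) One of the two outcomes is always available, since it suffices to test $t=\delta_{k-1}/(n\|\tilde d_k\|)$. A serious step may also satisfy Wolfe's second condition, as in \cite{ZS,SVM}, but we do not need this. (iii) The null step rule changes nothing on a run in which every line search succeeds.

\section{Convergence Properties}\label{conv}

All choices in Algorithm~\ref{SCS} are measurable functions of the samples drawn so far. Let $\mathcal X$ be a fixed, relatively open subset of $X$ that contains every point the algorithm evaluates. It may be unbounded. We make two assumptions.
\begin{itemize}
\item A1: Each $F(\cdot,\omega)$ is finite and convex, and it is $L$-Lipschitz on $\mathcal X$. In particular, $\|\tilde g_k\|\le L$.
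\item A2: The function $f$ is finite, and $f_*=\inf_{\mathcal X}f>-\infty$.
\end{itemize}
The Lipschitz bound on the sampled functions is also used in the proofs of \cite[Theorems 1 and 8]{ZS}. We do not need $h$ to be bounded.

The only probabilistic result we quote is Hoeffding's inequality~\cite{Hoeffding}: the average of $N$ i.i.d.\ variables with values in $[-\ell,\ell]$ exceeds its mean by $s>0$ or more with probability at most $\exp(-Ns^2/(2\ell^2))$.

\subsection{Sample Complexity Analysis}

We may draw all samples in advance. Take one i.i.d.\ sequence, whose initial segments are the sets $S_k$. For each $N$, take an independent block of $N$ samples, to be used for $\hat f_k$ if $|S_k|=N$. No block is used twice, so the law of the algorithm is unchanged. There are now exactly two sample averages of each size $N$, and neither depends on the run. Put
\[
r_N=(a/N)^{1/4},\qquad B_N=\{x\in\mathcal X:\|x-\hat x_0\|\le N/\kappa\}.
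\]

\begin{theorem}\label{sample}
There are a finite constant $\mu=\mu(n_1,L,\kappa,a)$ and a random integer $K\ge0$ with $\mathbb{E}[K]\le\mu$ such that both sample averages $\phi$ of every size $N>K$ satisfy
\begin{equation}\label{acc}
|(\phi-f)(y)-(\phi-f)(x)|\le\kappa r_N(\|y-x\|+r_N)\quad\text{for all }x,y\in B_N .
\end{equation}
\end{theorem}

\begin{proof}
Let $\rho=\kappa r_N^2/(2\kappa r_N+4L)$. By comparing volumes, a maximal $\rho$-separated subset of $B_N$ has at most $M_N=(1+2N/(\kappa\rho))^{n_1}$ points, and $M_N$ grows polynomially in $N$. For two such points $x',y'$ we have $|F(y',\omega)-F(x',\omega)|\le L\|y'-x'\|$. By Hoeffding's inequality, outside an event of probability at most
\[
q_N=4M_N^2\exp\big(-\kappa^2\sqrt{aN}/(2L^2)\big),
\]
the left side of \eqref{acc} at $(x',y')$ is at most $\kappa r_N\|y'-x'\|$, for all these pairs and both averages. Any $x,y\in B_N$ lie within $\rho$ of such points, and $\phi-f$ is $2L$-Lipschitz. Passing to $x,y$ therefore adds at most $2\kappa r_N\rho+4L\rho=\kappa r_N^2$, which gives \eqref{acc}. Let $K$ be the supremum of the sizes at which \eqref{acc} fails, or $0$ if there are none. Then $\mathbb{E}[K]\le\mu:=\sum_{N\ge1}Nq_N<\infty$.
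\end{proof}

\subsection{Feasible direction and sufficient decrease}

Every $\tilde d_k$ lies in $\ker A$, so all iterates are feasible. The next statement is deterministic.

\begin{theorem}\label{descent}
Every iteration $k$ with $K<k<T_\varepsilon$ is accepted. If its step is serious, then $f(\hat x_k)\le f(\hat x_{k-1})-\frac32\Theta\varepsilon\delta_{k-1}$.
\end{theorem}

\begin{proof}
Write $\delta=\delta_{k-1}$, $\sigma=\Theta\varepsilon\delta$ and $D\phi=\phi(x_k)-\phi(\hat x_{k-1})$. The second acceptance condition holds because $\|\tilde d_k\|\ge\varepsilon\ge\zeta\delta>\eta_2\delta$. For a null step, the first condition reads $0\le0$.

Suppose that the step is serious. Each $\phi\in\{f_{k-1},f_k,\hat f_k\}$ has a size $N\ge|S_{k-1}|\ge k>K$, and $r_N\le\delta$ by \eqref{size}. The points $x_k$ and $\hat x_{k-1}$ lie within $k\bar\delta\le N/\kappa$ of $\hat x_0$. Hence \eqref{acc} and \eqref{param} give
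\[
|D\phi-Df|\le2\kappa\delta^2\le\tfrac12(1-\eta_1)\sigma .
\]
By \eqref{armijo}, $Df_{k-1}\le-m_2\varepsilon\delta/n=-2\sigma$. It follows that $Df\le-\frac32\sigma$ and that
\[
Df_k-\eta_1D\hat f_k\le(1-\eta_1)(Df+\sigma)<0. \qedhere
\]
\end{proof}

\subsection{Convergence Rate and Optimality Condition}

\begin{theorem}\label{rate}
Assume A1 and A2, and let
\begin{equation}\label{Fmax}
F_{max}\ge\max\Big\{\frac{f(\hat x_0)-f_*}{2},\ \frac{(1+J+3\mu)L^2}{(1-m_1)^2\,\zeta}\Big\}.
\end{equation}
For every $\varepsilon\in(0,1)$, $T_\varepsilon$ is a stopping time for the history of Algorithm~\ref{SCS}, and
\[
\mathbb{E}[T_\varepsilon]\le\frac{2\zeta F_{max}}{\Theta\varepsilon^2}+2 .
\]
In particular, \eqref{target} holds for every $p\in(1/2,1]$.
\end{theorem}

None of the constants depends on $\varepsilon$. For large $\zeta$, any positive bound on $|f|$ over $\mathcal X$ satisfies \eqref{Fmax}. Example~3 in \S\ref{ex} shows that the second entry of the maximum cannot be dropped. To prove the theorem, we first count the null steps. Put $\Lambda=L^2/((1-m_1)^2\varepsilon^2)$.

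\begin{lemma}\label{null}
At most $\Lambda$ indices $k$ with $1\le k\le T_\varepsilon-2$ satisfy \eqref{wolfe}.
\end{lemma}

\begin{proof}
For nonzero directions let $v_k=-\tilde d_k/\|\tilde d_k\|^2$. The least-norm property of $-\tilde d_{k+1}$ says that $\langle v_{k+1},z\rangle\ge1$ for all $z\in[-\tilde d_k,\tilde g_{k+1}]$. Taking $z=-\tilde d_k$ gives $\langle v_{k+1},v_k\rangle\ge\|v_k\|^2$, that is,
\[
\|v_{k+1}\|^2-\|v_k\|^2\ge\|v_{k+1}-v_k\|^2 .
\]
If \eqref{wolfe} holds, then taking $z=\tilde g_{k+1}$ gives $\langle v_{k+1}-v_k,\tilde g_{k+1}\rangle\ge1-m_1$, and so
\begin{equation}\label{gain}
\|\tilde d_{k+1}\|^{-2}\ge\|\tilde d_k\|^{-2}+(1-m_1)^2/L^2 .
\end{equation}
The lemma follows because $\|\tilde d_k\|^{-2}$ is nondecreasing and is at most $\varepsilon^{-2}$ for $k<T_\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{rate}]
The history determines $\tilde d_k$, so $T_\varepsilon$ is a stopping time. If $\varepsilon>L$, then $\|\tilde d_1\|\le\|\tilde g_1\|<\varepsilon$ and $T_\varepsilon\le1$. We may therefore assume $1\le L/\varepsilon\le\Lambda$.

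The first $K$ iterations raise $f$ by at most $KL\bar\delta$, and they leave a radius of at least $\gamma^{-K-J}\bar\delta$. By Theorem~\ref{descent}, all later iterations before $T_\varepsilon$ are accepted and none raises $f$. After iteration $2K+J$ the radius is thus $\bar\delta$, and each serious step lowers $f$ by at least $\frac32\Theta\varepsilon\bar\delta$. Among the indices $1\le k\le T_\varepsilon-2$, we count the first $2K+J$, the null steps, and the remaining serious steps:
\[
T_\varepsilon-2\le(2K+J)+\Lambda+\frac{2F_{max}+KL\bar\delta}{\frac32\Theta\varepsilon\bar\delta}.
\]
Now take expectations, and use $\bar\delta=\varepsilon/\zeta$, $1\le2/(3\Theta)$ and \eqref{Fmax}:
\[
\mathbb{E}[T_\varepsilon]-2\le\frac{4\zeta F_{max}}{3\Theta\varepsilon^2}+\frac{2(1+J+3\mu)\Lambda}{3\Theta}\le\frac{2\zeta F_{max}}{\Theta\varepsilon^2}. \qedhere
\]
\end{proof}

\noindent Remark: (i) The dimension enters only through $\mu$. Only sizes $N\ge a(\zeta/\varepsilon)^4$ occur, so $\mu$ may be replaced by the corresponding tail of $\sum Nq_N$, which tends to $0$ with $\varepsilon$.

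(ii) The proof of \cite[Lemma 6]{ZS} takes \eqref{wolfe} to be guaranteed by the line search. If it does hold at every iteration, then Lemma~\ref{null} alone gives $T_\varepsilon\le\Lambda+2$ on every run.

(iii) The constants in \eqref{target} may instead be defined by drift hypotheses in the style of \cite{BCMS}. That reading also has a short proof, which is a potential-function form of the count in \cite{DSC}. Let $J\le1$, and let $\Phi_k\ge0$ be adapted, with $\Phi_0\le2F_{max}$. Suppose that, given the history at any time $k<T_\varepsilon$, the next iteration is accepted with probability at least $p>1/2$ and $\Phi_k$ has drift at most $-\Theta\varepsilon\delta_k$, for some $\Theta>0$. The integer $j_k=\lceil\log_\gamma(\bar\delta/\delta_k)\rceil$ has drift at most $1-2p$ if $j_k>0$, and at most $1-p$ if $j_k=0$. Hence $V_k=j_k+p\Phi_k/(\Theta\varepsilon\bar\delta)\ge0$ has drift at most $1-2p$ in both cases. Summing gives $(2p-1)\mathbb{E}[\min\{T_\varepsilon,k\}]\le1+2p\zeta F_{max}/(\Theta\varepsilon^2)$ for all $k$, and \eqref{target} follows since $1\le2p$.

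\medskip
We turn to optimality. Let $\hat x$ be the final incumbent, and let $-\tilde d^*$ be the point of least norm in $P\partial f(\hat x)$. Theorem 5 of \cite{ZS} asserts that $\|\tilde d^*\|<4\varepsilon+\varepsilon'$ with high probability once the sample is large enough. Example~4 refutes this for every sample size. The sampling half of that argument \cite[Theorem 8]{ZS} can be kept, with a fresh sample and a corrected sample size.

\begin{theorem}\label{opt}
Let $\varepsilon'>0$ and $0<\alpha<1$. Let $\phi$ average $F$ over $N\ge2L^2\log(1/\alpha)/(\varepsilon')^2$ samples drawn independently of $\hat x$. With probability at least $1-\alpha$,
\[
\|\tilde d^*\|\le\|Pg\|+\varepsilon'\quad\text{for all }g\in\partial\phi(\hat x).
\]
\end{theorem}

\begin{proof}
Condition on $\hat x$, assume $\tilde d^*\ne0$, and put $u=\tilde d^*/\|\tilde d^*\|$. The least-norm property gives $f'(\hat x;u)=\max_{q\in\partial f(\hat x)}\langle Pq,u\rangle=-\|\tilde d^*\|$. The directional derivatives of the sampled functions lie in $[-L,L]$, and their mean is $f'(\hat x;u)$ by dominated convergence. By Hoeffding's inequality, $\phi'(\hat x;u)\le-\|\tilde d^*\|+\varepsilon'$ with probability at least $1-\alpha$. Finally, $\phi'(\hat x;u)\ge\langle g,u\rangle\ge-\|Pg\|$.
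\end{proof}

The extra check $\|Pg\|<4\varepsilon$ therefore certifies $\|\tilde d^*\|<4\varepsilon+\varepsilon'$, with probability at most $\alpha$ of a false certificate. The algorithm need not pass this check when it stops.

\section{Counterexamples}\label{ex}

In each example $A=0$, $c=0$, and $h$ is a maximum of finitely many affine functions that do not depend on $\omega$. Thus $h$ is the value of a linear second stage, and $f_k=\hat f_k=f$ for all sample sizes.

\medskip\noindent\textbf{Example 1} (the printed choice $\eta_1>1$). Let $f(x)=|x|$, $\hat x_0>\bar\delta$ and $\tilde d_0=-1$. Every step is serious. The test $Df\le\eta_1Df$ rejects it because $Df<0$. Hence $\tilde d_k=-1$ for all $k$, and $T_\varepsilon=\infty$.

\medskip\noindent\textbf{Example 2} (no null step rule). Let $f(x)=|x|$, $\hat x_0=0$ and $\tilde d_0=-1$. Suppose that subgradients are always taken at the incumbent, and that the oracle returns $1\in\partial f(0)$. No $t>0$ satisfies \eqref{armijo}, contrary to \cite[Theorem 3]{ZS}. Neither the incumbent nor the direction ever changes, so $T_\varepsilon=\infty$.

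\medskip\noindent\textbf{Example 3} (the initial gap does not control $T_\varepsilon$). Let $f(x)=L\max\{0,\langle e_1,x\rangle,\dots,\langle e_{n_1},x\rangle\}$, where the $e_i$ are the coordinate vectors and $n_1\ge L^2/\varepsilon^2\ge1$. Start at the minimizer $\hat x_0=0$ with $\tilde d_0=-Le_1$. Every step is null. By induction, for $k\le n_1$ the choice $g_k=Le_k$ is admissible and gives $\tilde d_k=-(L/k)(e_1+\dots+e_k)$. Hence $T_\varepsilon>L^2/\varepsilon^2$, although $f(\hat x_0)=f_*$.

\medskip\noindent\textbf{Example 4} (a short direction does not imply a small subgradient). Take $\varepsilon<s<1$ with $s$ so close to $\varepsilon$ that $s^{-2}+(1-m_1)^2/2>\varepsilon^{-2}$. Take $0<\beta<(1-m_2)s\bar\delta$, and let
\[
f(u,v)=\max\{su,\ m_2su+v-\beta,\ -2\bar\delta\},\qquad L=\sqrt2 .
\]
Start with $\hat x_0=0$, $\delta_0=\bar\delta$ and $\tilde d_0=-\nabla f(0)=(-s,0)$. Then $\tilde d_1=\tilde d_0$. The step to $x_1=(-\bar\delta,0)$ satisfies \eqref{armijo} and is accepted. Only the second piece is active there, so $g_2=(m_2s,1)$. We have $0>\langle g_2,\tilde d_1\rangle\ge-m_1s^2$, so this step meets both line search conditions of \cite{ZS}. By \eqref{gain}, $\|\tilde d_2\|<\varepsilon$ and $T_\varepsilon=2$.

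The point $-\tilde d_2$ is interior to the segment $[g_1,g_2]$, so it is orthogonal to $g_2-g_1$. A further step of length at most $\bar\delta$ along $\tilde d_2$ therefore leaves only the second piece active. At both $\hat x_1$ and $\hat x_2$ we get $\|\tilde d^*\|=\|g_2\|>1$. Whenever $4\varepsilon+\varepsilon'\le1$, the event in \cite[Theorem 5]{ZS} thus has probability $0$. The error lies in the proof of \cite[Lemma 6]{ZS}, which computes the optimal weight of $-\tilde d_{k-1}$ and uses it as the weight of $\tilde g_k$.

\section{Conclusion}

Once the acceptance parameter and the null step are repaired, the rate \eqref{target} follows from a single concentration estimate and a count along each run. Serious steps are paid for by $f$, null steps by $\|\tilde d_k\|^{-2}$, and sampling errors by one integrable random variable. The rate concerns the length of the search direction only. A claim about the subgradients of $f$ at the final point needs a further test, such as the one in Theorem~\ref{opt}.

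\end{document}
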